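# The Privacy Cost of a Correct Digit: Geometric Clipping Decay Is the Optimal Schedule for Private Decentralized Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differentially private decentralized algorithms combine several schedules that are fixed before training: a decaying clipping threshold, a noise level, a learning rate, and a rule for fusing past gradients. We ask how much privacy budget the best such combination needs in order to shrink the distance to the solution by a factor $e^{-D}$ with probability $1-\beta$. We determine the answer as $D\to\infty$, including the leading constant, uniformly in $\beta$ and in the dimension $d$. In signal-to-noise units it is $Dd(1+\cosh u)$, where $d(\sinh u-u)=\ln(D/\beta)$. The lower bound holds for every loss, schedule, linear fusion rule, and topology. When the clipped gradients are aligned with the error, push-sum attains it with constant learning rates, constant noise multipliers, and a geometrically decaying threshold. For fully adaptive methods the cost is $2dD$ to leading order, provided that $\ln(1/\beta)=o(dD)$. Fixing the schedule in advance therefore costs the factor $\cosh^2(u/2)$, which tends to one in high dimension and is unbounded in fixed dimension.

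## I. Introduction

Decentralized learning lets a network of devices train a model without pooling their data. Push-sum methods do this over directed and time-varying topologies [3], [4]. Since the exchanged messages depend on local records, each node usually clips its gradients and adds Gaussian noise proportional to the clipping threshold [2].

However, gradients shrink during training, so noise that is harmless at first eventually dominates. The ADP-VRSGP algorithm of Wu et al. [1] addresses this with a noise schedule, a learning-rate schedule, and a progressive fusion of past gradients. It also multiplies the threshold by a coefficient $\psi$ in every iteration. This coefficient does not appear in their convergence theorem, but it matters in their experiments. The reported accuracies for $\psi=0.9,\ 0.95,\ 0.99,\ 1$ are 37.24%, 43.51%, 47.27%, and 46.83%.

There is a trade-off in choosing $\psi$. Slow decay wastes budget. Under fast decay, one burst of noise can push the iterate farther than all remaining steps can bring it back, and training stalls. This leads to a question that does not seem to have been studied: *when all these schedules are optimized together, what does one more correct digit cost, and how much of that cost comes from fixing them in advance?* Here a digit means a factor $e$ in the distance to the solution.

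The contributions are as follows.

1. We prove a lower bound on the cost per digit for every method with predetermined schedules, including ADP-VRSGP. It holds on each instance separately and for any number of iterations (Theorem 1).
2. We show that geometric threshold decay alone attains this bound, including its constant, on time-varying directed graphs with personalized budgets. The proof gives the right $\psi$ and uses $O(D)$ iterations (Theorem 2).
3. We determine the cost per digit for fully adaptive methods in every dimension, and hence the exact price of a fixed schedule (Theorem 3).

Section II reviews related work, and Section III formulates the problem. Section IV presents the algorithm, Section V states the theorems, and Section VI applies them to two model problems. Section VII concludes. Proofs are in the Appendix.

## II. Related Work

**Schedules for private training.** Decaying thresholds and noise levels were proposed in [5], and data-driven thresholds in [7]. Hong et al. [6] choose the noise schedule that minimizes an upper bound on the loss. Recent work treats almost sure convergence with clipping and additive noise [8] and dynamic clipping with correlated noise [9]. These papers analyze particular algorithms, whereas our lower bound covers all predetermined schedules with independent noise.

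**Private localization.** Asi et al. [10] obtain exponentially small privacy error for interpolation problems with growth by shrinking the problem in stages. CoinPress [11] estimates a mean by clipping to balls of predetermined, shrinking radii. The packing argument of Bun and Steinke [12] gives a lower bound of order $dD$, while a union bound over stages gives an upper bound of order $D(d+\ln(D/\beta))$. We know of no earlier result that gives the leading constant or shows that the extra logarithm is necessary for predetermined schedules.

**Geometric steps and feedback coding.** Goffin [13] analyzed geometric step sizes for the noiseless subgradient method. Stochastic versions with logarithmic overheads appear in [14], [15]. Correcting an estimate through a Gaussian channel with shrinking gains is also the idea of Schalkwijk and Kailath [16], whose signals are limited in average power. Clipping limits the amplitude instead, which is what makes stalling possible.

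Our lower bound uses the velocity of the most likely escape path as a test function. This kernel is known in the physics of driven escape [19]. Our additional observation is that convexity turns it into a pathwise inequality valid for arbitrary schedules. Theorem 3(a) is the standard channel-capacity converse. The method in Theorem 3(b) adapts the median queries of Horstein [17] and the reweight-then-verify search of [18] to gradient fields.

**Table I. Summary of Notations**

| Notation | Description |
|---|---|
| $n,\ d,\ T$ | Number of nodes, dimension, number of iterations |
| $G,\ \psi,\ \sigma$ | Clipping threshold, decay coefficient, noise multiplier |
| $N_i,\ B_i,\ \rho_i$ | Sample size, budget, and privacy parameter of node $i$ |
| $R,\ D,\ \beta$ | Initial radius, number of digits, failure probability |
| $\ell$ | $\ln(D/\beta)$ |
| $\bar S,\ S$ | Upper and lower effective budgets |
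| $\Psi$ | Cost per digit of a scheduled method |

## III. Preliminary and Problem Formulation

**Communication topology.** Communication at iteration $t$ is described by a nonnegative column-stochastic matrix $P^t$ with positive diagonal. The sequence $(P^t)$ is deterministic. Write $P^{t,k}=P^{t-1}\cdots P^k$. The push-sum weights are $w^t=P^{t,0}\mathbf 1$.

**Private gradients.** Node $i$ holds a dataset $\mathcal D_i$ of $N_i$ samples. Its average clipped gradient, divided by the threshold, is
$$v_i(x,G)=\frac1{N_i}\sum_{b\in\mathcal D_i}\frac{\nabla f(x;b)}{\max\{G,\|\nabla f(x;b)\|\}}.$$
At iteration $t$ it releases
$$\bar g_i^t=G_i^t\big(v_i(z_i^t,G_i^t)+\sigma_i^t\xi_i^t\big),\tag{1}$$
where the $\xi_i^t\sim N(0,I_d)$ are independent. The noise multipliers obey
$$\sum_t(\sigma_i^t)^{-2}\le B_i.\tag{2}$$
Replacing one sample changes $v_i$ by at most $2/N_i$. Gaussian composition [12] therefore gives $\rho_i$-zero-concentrated differential privacy with $B_i=N_i^2\rho_i/2$. The accountant of [1, Theorem 1] constrains a sum of the same form. All our bounds refer to the budget (2), with each $B_i>0$.

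**Learning problem.** The nodes start from a common point $x^0$ with $\|x^0-x^*\|\le R$, where $x^*$ is the solution. Fix $\beta\in(0,1/2]$. An output $\hat x$ is *accurate* if
$$\Pr\big[\|\hat x-x^*\|\le Re^{-D}\big]\ge1-\beta.$$

**Definition 1.** A *method* makes a bounded number of queries (1), subject to (2), and returns $\hat x$. It may choose the points, thresholds, multipliers, and output as arbitrary functions of earlier releases and its own randomness. It is *scheduled* if the $G_i^t$ and $\sigma_i^t$ are deterministic and
$$\hat x=x^0-\sum_{i,t}k_i^t\,\bar g_i^t\tag{3}$$
for deterministic real numbers $k_i^t$. The query points of a scheduled method remain arbitrary.

Push-sum with learning rates $\eta_j^k$ and update directions $\tilde g_j^k$ unrolls to
$$z_i^t=x^0-\sum_{k<t}\sum_j\frac{P^{t,k}_{ij}}{w_i^t}\,\eta_j^k\,\tilde g_j^k.\tag{4}$$
In ADP-VRSGP, each $\tilde g_j^k$ is a fixed linear combination of past releases, so the output has the form (3). The same holds for momentum, iterate averaging, and the CoinPress mean estimator.

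## IV. The Geometric-Decay Algorithm

### A. Update Rule

Algorithm 1 keeps the threshold decay of [1] and drops the other schedules. The noise shrinks together with the threshold.

**Algorithm 1: Push-Sum with Geometric Clipping Decay**

1. **Input:** $T$, $G^0$, $\psi$, and $\eta_i,\sigma_i$ for each node. Set $x_i^0=z_i^0=x^0$ and $w_i^0=1$.
2. **For** $t=0,\dots,T-1$, at each node $i$:
   - $\bar g_i^t=G^t\big(v_i(z_i^t,G^t)+\sigma_i\xi_i^t\big)$;
   - $x_i^{t+1}=\sum_jP^t_{ij}(x_j^t-\eta_j\bar g_j^t)$ and $w_i^{t+1}=\sum_jP^t_{ij}w_j^t$;
   - $z_i^{t+1}=x_i^{t+1}/w_i^{t+1}$ and $G^{t+1}=\psi G^t$.
3. **Output:** $z_i^T$ at node $i$.

### B. Impact of the Decay Coefficient

The following heuristic explains the answer and is not used in the proofs. Measure the error in units that shrink with the threshold, and measure time in digits. If each digit receives an effective budget $c^2/2$, the norm $r$ of the error behaves like a diffusion with drift $r+d/r-c$. The three terms come from the shrinking unit, the noise, and the clipped gradient.

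For $c=2\sqrt d\cosh(u/2)$, the drift is negative between $\sqrt d\,e^{-u/2}$ and $\sqrt d\,e^{u/2}$. This creates a barrier of height $d(\sinh u-u)$, and training stalls once the error crosses it. Surviving $D$ digits with probability $1-\beta$ should require a height of about $\ell=\ln(D/\beta)$.

Accordingly, define
$$\Psi=d(1+\cosh u_*),\qquad\text{where }u_*>0\text{ solves }\ d(\sinh u_*-u_*)=\ell.\tag{5}$$
We always have $\Psi\ge\max\{2d,\ell\}$. Moreover, $\Psi\sim2d$ when $\ell/d\to0$, and $\Psi\sim\ell$ when $\ell/d\to\infty$.

To obtain uniform estimates, we replace $u_*$ by a point of a compact interval. Put
$$A(u)=\frac{u}{\sinh(u/2)}\le2,\qquad \Sigma(u)=\sqrt{\frac{\sinh u-u}{\cosh u-1}}\le1.$$

**Lemma 1.** *For each $\delta\in(0,1)$ there is a compact interval $I\subset(0,\infty)$ such that, for all $d,\ell>0$, some $u\in I$ satisfies*
$$\sqrt d\,A(u)+\sqrt{2\ell}\,\Sigma(u)\ge(1-\delta)\sqrt{2\Psi},\tag{6}$$
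$$(1+\cosh u)\max\Big\{d,\frac{\ell}{\sinh u-u}\Big\}\le(1+\delta)\Psi.\tag{7}$$

*Proof.* See Appendix D.

From now on, $\epsilon\in(0,1)$ is a tolerance, $\delta=\epsilon/32$, $u$ is given by Lemma 1, and $\lambda=e^{u/2}$. Neither $\epsilon$ nor $\delta$ denotes a privacy parameter.

## V. Theoretical Analysis

The lower bounds use only Assumption 1, which always holds with $\bar\gamma_i=1$.

**Assumption 1.** There are $\bar\gamma_i>0$ with $\|v_i(x,G)\|\le\bar\gamma_i$ for all $x$ and $G$.

**Assumption 2.** There are public constants $\gamma_i\in(0,1]$, $\mu>0$, and $r_0\ge0$ such that
$$\langle v_i(x,G),x-x^*\rangle\ge\gamma_i\|x-x^*\|\quad\text{whenever }\|x-x^*\|\ge\max\{G/\mu,\,r_0\}.$$

**Assumption 3.** There are $C_P$ and $q\in(0,1)$ with $|P^{t,k}_{ij}/w_i^t-1/n|\le C_Pq^{t-k}$ for all $i,j$ and $k<t$.

Assumption 2 does not require convexity, and $r_0$ allows the samples to disagree near $x^*$. Assumption 3 is the usual push-sum estimate. It holds when nodes split their mass equally among themselves and their out-neighbors, and the graphs are strongly connected over windows of bounded length [3].

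Define
$$\bar S=\sum_i\bar\gamma_i^2B_i,\qquad S=\sum_i\gamma_i^2B_i,\qquad \omega_i=\gamma_i^2B_i/S,$$
and let $\Gamma\ge1/\min_i\gamma_i$.

**Theorem 1.** *For every $\epsilon$ there is $D_0(\epsilon)$ such that the following holds for all $D\ge D_0$, $d\ge1$, and $\beta\le1/2$. If Assumption 1 holds, $\|x^0-x^*\|=R$, and a scheduled method is accurate, then*
$$\bar S\ge(1-\epsilon)D\Psi.$$

*Proof.* See Appendix A.

**Remark 1.** The schedule may be tuned to the instance and need not be monotone. The proof also allows $v_i$ in (1) to be any random vector of norm at most $\bar\gamma_i$ chosen before the current noise. It therefore covers the mini-batch clipping of [1], with $\bar\gamma_i=1$.

For the upper bound, put $c=(1+3\delta)(\lambda+\lambda^{-1})$, $\Lambda=D+\ln(2\lambda^2)$, and $h=\Lambda/T$. Run Algorithm 1 with
$$\psi=e^{-h},\qquad G^0=\frac{\mu R}2,\qquad \sigma_i^2=\frac T{B_i},\qquad \eta_i=\frac{2n\lambda ch\,\omega_i}{\mu\gamma_i}.\tag{8}$$

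**Theorem 2.** *For every $\epsilon$ there is $D_0(\epsilon)$ such that the following holds for all $D\ge D_0$, $d\ge1$, and $\beta\le1/2$. Suppose that Assumptions 2 and 3 hold with $r_0\le Re^{-D}/D$, and that*
$$S\ge(1+\epsilon)D\Psi.$$
*Then for every $T\ge C_0D$, Algorithm 1 with (8) satisfies $\max_i\|z_i^T-x^*\|\le Re^{-D}$ with probability at least $1-\beta$. The constant $C_0$ depends only on $\epsilon,n,C_P,q$, and $\Gamma$.*

*Proof.* See Appendix B.

**Remark 2.** The two theorems match whenever $\bar\gamma_i/\gamma_i\to1$ uniformly in $i$. For example, $\bar\gamma_i=\gamma_i$ if a fraction $\gamma_i$ of the samples at node $i$ have loss $\frac12\|x-x^*\|^2$ and the others have constant loss. Thus no scheduled method improves the constant in Theorem 2. At the critical budget, (8) gives the tuning rule
$$\ln\frac1\psi\approx\frac1\Psi\sum_i\frac{\gamma_i^2}{\sigma_i^2},\qquad \eta_i\propto\gamma_iB_i.$$
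The topology affects the number of iterations but not the cost per digit.

We next remove the restriction to scheduled methods. All releases may now be pooled, which costs no additional privacy.

**Theorem 3.**

*(a) Consider one instance for each $x^*$ in the ball of radius $R$ about $x^0$, all satisfying Assumption 1 with the same $\bar\gamma_i$. If a method is accurate on all of them, then*
$$\bar S/2+2\sqrt{\bar S}\ge dD-\ln4.$$
*In particular, $\bar S\ge(2-o(1))dD$ as $D\to\infty$.*

*(b) There is $C=C(\epsilon,\Gamma)$ such that, if*
$$S\ge(2+\epsilon)dD+C\big(d+\ln(1/\beta)\big),$$
*then one method is accurate on every instance satisfying Assumption 2 with $r_0\le Re^{-D}/2$.*

*Proof.* See Appendix C.

**Remark 3.** For bounded $\Gamma$ and $\ln(1/\beta)=o(dD)$, the ratio of the scheduled cost to the unrestricted cost is asymptotically
$$\frac{\Psi}{2d}=\cosh^2(u_*/2).$$
If $d\gg\ell$, no adaptive choice of thresholds or learning rates based on the releases (1) improves on geometric decay to leading order. If $d$ and $\beta$ are fixed, every schedule loses a factor of about $(\ln D)/(2d)$. The method in part (b) searches over a net and serves only as a benchmark.

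## VI. Evaluation on Two Model Problems

We evaluate the bounds analytically and report no experiments. In this section $n$ is fixed, Assumption 3 holds, and $D\to\infty$. The *critical value* of $\sum_iN_i^2\rho_i$ is the level that is necessary and sufficient, to leading order, for accuracy at every $x^*$ in the initial ball.

### A. Mean Estimation

**Corollary 1.** *Let $f(x;b)=\frac12\|x-b\|^2$, with all samples within $Re^{-D}/D^2$ of $x^*$. The critical value for scheduled methods is $(2+o(1))D\Psi$. If $\ln(1/\beta)=o(dD)$, the critical value for all methods is $(4+o(1))dD$.*

*Proof.* See Appendix E.

For one node and fixed $d$ and $\beta$, the best schedule thus needs $N\sim\sqrt{2D\ln D/\rho}$ samples, whereas the best method needs $N\sim2\sqrt{dD/\rho}$. In particular, no choice of radii, number of rounds, or budget split removes the factor $\sqrt{\ln\ln R}$ from the range dependence of the CoinPress mean estimator.

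### B. Noiseless Least Squares

**Corollary 2.** *Let $f(x;a)=\frac12\langle a,x-x^*\rangle^2$, with independent features $a$ uniform on the unit sphere. Suppose that $d\to\infty$ and $\min_iN_i/d\to\infty$. With probability tending to one over the features, the critical value for scheduled methods is $(\pi+o(1))\,dD\Psi$. If $\ell=o(d)$, this equals $(2\pi+o(1))\,d^2D$ and is also the critical value for all methods.*

*Proof.* See Appendix E.

## VII. Conclusion

A correct digit costs $d(1+\cosh u_*)$ under the best predetermined schedule and $2d$ under the best adaptive method. Geometric threshold decay attains the first value without help from noise schedules, learning-rate schedules, or gradient fusion.

These results concern the phase in which clipped gradients are aligned with the error. They do not rule out gains from the other components near the noise floor $r_0$, or for small $D$. Two extensions remain open: matrix-valued gains in (3), and noise that is correlated across iterations.

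## Appendix A: Proof of Theorem 1

Rescale so that $R=1$, and put $c_*=\sqrt{2\Psi}\ge\max\{2\sqrt d,\sqrt{2\ell}\}$. Suppose that a scheduled method is accurate and that
$$2\bar S<(1-\epsilon)Dc_*^2.\tag{9}$$
Below, "large" means larger than a constant depending only on $\epsilon$. If $D$ is large, then so are $\ell\ge\ln D$ and $c_*$.

**Step 1: A controlled diffusion.** List the releases in chronological order and write (3) as
$$\hat x=x^0-\sum_mk_m(v_m+\sigma_m\xi_m),\qquad\|v_m\|\le\bar\gamma_m,$$
with the thresholds absorbed into $k_m$. Discard the terms with $k_m=0$, treating their noise as internal randomness of the method. Some term remains, since $x^0$ is not accurate.

Give the remaining terms consecutive intervals of lengths $s_m=\bar\gamma_m^2/\sigma_m^2$. Their total length is $S'\le\bar S$. Realize $-\operatorname{sgn}(k_m)\sqrt{s_m}\,\xi_m$ as the increment of a Brownian motion $W$ over the $m$th interval. On that interval set
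$$\kappa(s)=|k_m|\sigma_m^2/\bar\gamma_m,\qquad a(s)=-\operatorname{sgn}(k_m)\,v_m/\bar\gamma_m.$$
Then $\kappa>0$ is deterministic, $a$ is adapted, and $\|a\|\le1$. The solution of
$$dy=\kappa\,(a\,ds+dW),\qquad y_0=x^0-x^*,$$
satisfies $y_{S'}=\hat x-x^*$.

**Step 2: A change of clock.** Define
$$Q(s)=\frac{e^{-2D}}{c_*^2}+\int_s^{S'}\kappa^2,\qquad \tau=\frac12\ln\frac{Q(0)}{Q(s)},\qquad Y=\frac y{\sqrt Q},\qquad \chi=\frac{2\sqrt Q}{\kappa}.$$
The new time $\tau$ ranges over $[0,L]$, where $L=D+\ln\big(c_*\sqrt{Q(0)}\big)$. Since $d\tau=\kappa^2ds/(2Q)$, there is a Brownian motion $W'$ with
$$dY=(Y+\chi a)\,d\tau+\sqrt2\,dW',\qquad \int_0^L\chi^2\,d\tau=2S'.\tag{10}$$
The function $\chi$ is deterministic. With $r=\|Y\|$, the success event is $\{r_L\le c_*\}$.

By Markov's inequality, $\|\int\kappa\,dW\|\le2\sqrt{dQ(0)}$ with probability at least $3/4$. This event intersects the success event. On the intersection, Cauchy–Schwarz and (9) give
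$$\tfrac12\le\|y_{S'}-y_0\|\le\sqrt{Q(0)}\,\big(\sqrt{\bar S}+2\sqrt d\big)\le2c_*\sqrt{DQ(0)}.$$
Hence
$$L\ge D-\ln(4\sqrt D).\tag{11}$$

For $d\ge2$, Girsanov's theorem shows that $y$ never hits the origin. Itô's formula then gives
$$dr\ge\Big(r+\frac{d-1}r-\chi\Big)d\tau+\sqrt2\,d\widetilde W,\tag{12}$$
where $\widetilde W=\int\langle Y/r,dW'\rangle$ is a standard one-dimensional Brownian motion. For $d=1$, Tanaka's formula gives (12) with the middle term omitted, because local time is nondecreasing.

**Step 3: A test function.** Let
$$b(x)=\lambda+\lambda^{-1}-x-x^{-1}=\frac{(\lambda-x)(x-\lambda^{-1})}x,\qquad\text{so that}\quad\int_{1/\lambda}^{\lambda}b=\sinh u-u.\tag{13}$$
Let $\varphi$ solve $\varphi'=b(\varphi)$ on $\mathbb R$ with $\varphi(0)=1$. It increases from $\lambda^{-1}$ to $\lambda$. Put $p=\varphi'/(\lambda-\lambda^{-1})$. Differentiation and the substitution $x=\varphi(\tau)$ give
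$$p+p'=\frac p{\varphi^2},\qquad\int p=1,\qquad2\int\frac p\varphi=A,\qquad2\int p^2=\Sigma^2,$$
where $A=A(u)$ and $\Sigma=\Sigma(u)$.

The factorization in (13) shows that $\varphi$ approaches both limits at exponential rate at least $1-\lambda^{-1}$, and that $p(\tau)\le\lambda^2e^{-(1-1/\lambda)|\tau|}$. Since $u\in I$, there is $K=K(\epsilon)$ such that
$$2\int_{-K}^K\frac p\varphi\ge(1-\delta)A,\qquad 2\int_{-K}^Kp^2\ge(1-\delta)^2\Sigma^2,$$
and, for all $|\theta|\ge K$,
$$p(\theta)\le\delta,\qquad2\int p(\tau)p(\tau+\theta)\,d\tau\le\delta(1-\delta)^2\Sigma^2.$$

Fix $\theta\in[K,L-K]$ and apply (12) to the product $p(\tau-\theta)r_\tau$. Its drift is at least
$$p\Big(\frac r{\varphi^2}+\frac{d-1}r-\chi\Big)\ge p\Big(\frac{2\sqrt{d-1}}\varphi-\chi\Big),$$
with $p$ and $\varphi$ evaluated at $\tau-\theta$. The right side no longer depends on $r$. Define
$$m(\theta)=\int_0^Lp(\tau-\theta)\chi(\tau)\,d\tau,\qquad Z_\theta=\sqrt2\int_0^Lp(\tau-\theta)\,d\widetilde W_\tau.$$
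Integrating and dropping the nonnegative initial value, we obtain almost surely
$$\delta\,r_L\ge(1-\delta)\sqrt{d-1}\,A-m(\theta)+Z_\theta.\tag{14}$$
The integrands defining $Z_\theta$ are deterministic. Hence the $Z_\theta$ are centered and jointly Gaussian, whatever the control $a$.

**Step 4: Many digits receive too little budget.** By Young's inequality and (10), $\int_{\mathbb R} m^2\le2\bar S$. By (9), the set where $m>(1-8\delta)c_*$ has measure at most
$$\frac{(1-\epsilon)D}{(1-\epsilon/4)^2}\le(1-\epsilon/2)D.$$
By (11), its complement in $[K,L-K]$ has measure at least $\epsilon D/4$ for large $D$. That complement contains $M\ge\epsilon D/(8K)$ points $\theta_j$ at mutual distances at least $K$.

Since $A\le2$ and $\sqrt d\,A\le c_*$, for large $D$ we have
$$(1-\delta)\sqrt{d-1}\,A\ge\sqrt d\,A-2-\delta c_*\ge\sqrt d\,A-2\delta c_*.$$
On the success event, (14) and (6) therefore give, for every $j$,
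$$Z_{\theta_j}\le(1-5\delta)c_*-\sqrt d\,A\le\sqrt{2\ell}\,\Sigma-4\delta c_*\le(1-4\delta)\sqrt{2\ell}\,\Sigma.$$
Let $X_j$ be $Z_{\theta_j}$ divided by its standard deviation, which is at least $(1-\delta)\Sigma$. The $X_j$ have pairwise correlations at most $\delta$, and success implies
$$\max_jX_j\le x:=\frac{1-4\delta}{1-\delta}\sqrt{2\ell}.$$

**Step 5: Gaussian comparison.** Slepian's inequality [20] states that increasing the correlations of a centered Gaussian vector with unit variances cannot increase $\Pr[\max_jX_j>x]$. Compare with $\sqrt\delta\,g_0+\sqrt{1-\delta}\,g_j$, where the $g_j$ are independent standard normal variables.

For large $\ell$, we have $(x+1)/\sqrt{1-\delta}\le(1-\delta)\sqrt{2\ell}$. Each $g_j$ exceeds the latter level with probability at least $e^{-(1-\delta)\ell}$. Also,
$$Me^{-(1-\delta)\ell}\ge\frac{\epsilon}{8K}\,\beta e^{\delta\ell}\ge4\beta.$$
The failure probability is therefore at least
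$$\Pr[g_0\ge-1]\,(1-e^{-4\beta})\ge0.84\cdot2(1-e^{-2})\,\beta>\beta,$$
where we used concavity on $(0,1/2]$. This contradicts accuracy. ∎

## Appendix B: Proof of Theorem 2

Constants $C$ depend only on $\epsilon$. Constants $C'$ may also depend on $n,C_P,q,\Gamma$. Take $D_0$ so large that $\Lambda\le(1+\delta)D$ and $D\ge4\lambda^2$. Then $h\le2/C_0$, so we may assume that $h$ is small in terms of the constants $C'$.

Put $d_1=2S/(\Lambda c^2)$. Since $c^2/2=(1+3\delta)^2(1+\cosh u)$ and $(1+\delta)^2(1+3\delta)^3\le1+\epsilon$, inequality (7) gives
$$d_1\ge(1+3\delta)\max\Big\{d,\frac\ell{\sinh u-u}\Big\}.\tag{15}$$

**Step 1: The rescaled average.** Let $\bar x^t=\frac1n\sum_ix_i^t$, $s_t=\lambda R\psi^t$, and $Y_t=(\bar x^t-x^*)/s_t$. Then $\|Y_0\|\le\lambda^{-1}$. Column stochasticity and (8) yield
$$Y_{t+1}=e^h\Big(Y_t-chV_t+\sqrt{2h/d_1}\;\xi_t\Big).\tag{16}$$
Here $V_t=\sum_i\omega_iv_i(z_i^t,G^t)/\gamma_i$ has norm at most $\Gamma$, and $\xi_t=-\sum_i\sqrt{\omega_i}\,\xi_i^t$ is standard Gaussian and independent of the past.

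**Step 2: Consensus.** Let $E_t$ be the event
$$\max_i\|\xi_i^t\|\le M:=\sqrt d+\sqrt{2\ln(2nT/\beta)}.$$
By Gaussian concentration, all $E_t$ hold with probability at least $1-\beta/2$. From $T\le2D/h$ and (15), we have $M^2\le C'd_1\ln(1/h)$.

On $E_0\cap\dots\cap E_{t-1}$, equation (4) and Assumption 3 give
$$\|z_i^t-\bar x^t\|\le nC_P\sum_{k<t}q^{t-k}s_k\Big(ch\Gamma+M\sqrt{2nh/d_1}\Big)\le C's_t\sqrt{h\ln(1/h)}\le\zeta s_t,\tag{17}$$
where $\zeta=\delta/(4\lambda\Gamma)$. We used $qe^h\le\sqrt q$ for small $h$.

Suppose in addition that $r=\|Y_t\|\ge\lambda^{-1}$. Then
$$\|z_i^t-x^*\|\ge\frac{s_t}{2\lambda}=\frac{G^t}\mu\ge\frac{Re^{-D}}{4\lambda^2}\ge r_0.$$
Assumption 2 applies at each $z_i^t$ and gives $\langle V_t,Y_t\rangle\ge r-2\Gamma\zeta\ge(1-\delta/2)r$. Therefore
$$c\,\langle V_t,Y_t\rangle/r\ge(1+2\delta)(\lambda+\lambda^{-1}).\tag{18}$$

**Step 3: A Lyapunov function.** With $b$ from (13), let $U=0$ on $[0,\lambda^{-1}]$ and
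$$U'(r)=b(r)+\delta(r-\lambda^{-1})\quad\text{on }[\lambda^{-1},\lambda].$$
Then $U(\lambda)\ge\sinh u-u$. Since $\delta(r-\lambda^{-1})\le U'(r)\le c$ on this interval, we have $2\delta U'\ge c_1U$ with $c_1=2\delta^2/c$.

Define $H(r^2)=U(r)$ for $r\le\lambda$, and continue $H$ along its tangent beyond $\lambda^2$. Then $H$ is nondecreasing and $H'$ is $C$-Lipschitz. Put $F_t=\exp\big(d_1H(\|Y_t\|^2)\big)$.

Condition on a past for which $E_0,\dots,E_{t-1}$ hold and $r=\|Y_t\|\le\lambda$. Write $y=e^h(Y_t-chV_t)$ and $h'=he^{2h}$. Let $g$ be the component of $\xi_t$ along $y$, using any direction if $y=0$. By (16),
$$\|Y_{t+1}\|^2-r^2=\Delta+2\sqrt{2h'/d_1}\,\|y\|\,g+\frac{2h'}{d_1}\|\xi_t\|^2,$$
where $\Delta=\|y\|^2-r^2$ differs from $2h(r^2-c\langle V_t,Y_t\rangle)$ by at most $C'h^2$. On $E_t$, the last term is at most $C'h\ln(1/h)$. With $\theta=H'(r^2)$, Taylor's inequality therefore gives, on $E_t$,
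$$\ln\frac{F_{t+1}}{F_t}\le d_1\theta\Delta+2\theta\sqrt{2h'd_1}\,\|y\|\,g+2\theta h'\|\xi_t\|^2+Chg^2+C'd_1h^{3/2}.$$

Integrate the exponential of the right side coordinate by coordinate, using $\mathbb E\,e^{\alpha g+\nu g^2}=(1-2\nu)^{-1/2}e^{\alpha^2/(2-4\nu)}$. Since $d\le d_1$,
$$\ln\mathbb E\Big[\frac{F_{t+1}}{F_t}\mathbf 1_{E_t}\Big]\le d_1hJ+Ch+C'd_1h^{3/2},$$
where
$$J=2\theta\big(r^2-c\langle V_t,Y_t\rangle+2\theta r^2+1\big).$$
If $r\le\lambda^{-1}$, then $J=0=U(r)$. Otherwise $2\theta r=U'(r)$, and (18) gives
$$J=U'(r)\Big(r+\frac1r+U'(r)-\frac{c\langle V_t,Y_t\rangle}r\Big)\le-2\delta U'(r)\le-c_1U(r).$$
In both cases, the weighted arithmetic–geometric mean inequality yields
$$\mathbb E[F_{t+1}\mathbf 1_{E_t}]\le F_t^{1-c_1h}e^{h(C+C'd_1\sqrt h)}\le F_t+c_1h\,e^{(C+C'd_1\sqrt h)/c_1}.\tag{19}$$

**Step 4: The probability of stalling.** Take $h$ so small that $C'\sqrt h/c_1\le\delta(\sinh u-u)$. Stop $F_t$ when $\|Y_t\|$ first exceeds $\lambda$, and set it to zero if one of the events $E_t$ fails in a step taken before stopping. We have $F_0=1$. Summing (19) and applying Markov's inequality, the probability that all $E_t$ hold and $\max_{t\le T}\|Y_t\|>\lambda$ is at most
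$$CD\,e^{-(1-\delta)d_1(\sinh u-u)}\le CD\,e^{-(1+\delta)\ell}=C\beta e^{-\delta\ell}.$$
The inequality uses (15). The last expression is at most $\beta/2$ once $D\ge D_0(\epsilon)$.

Thus, with probability at least $1-\beta$, we have $\|Y_T\|\le\lambda$ and (17) holds at $t=T$. Then every node satisfies $\|z_i^T-x^*\|\le2\lambda s_T=Re^{-D}$. ∎

## Appendix C: Proof of Theorem 3

**Part (a).** Let $\mathbb Q$ be the law of the run when every $v_i$ is replaced by zero. Averaging over $x^*$ uniform in the initial ball shows that some $x^*$ satisfies
$$\mathbb Q\big[\|\hat x-x^*\|\le Re^{-D}\big]\le e^{-dD}.$$
Let $\mathbb P$ be the law of the run on that instance. Under $\mathbb P$,
$$\ln\frac{d\mathbb P}{d\mathbb Q}=\sum_m\frac{\langle v_m,\xi_m\rangle}{\sigma_m}+\frac12\sum_m\frac{\|v_m\|^2}{\sigma_m^2}.$$
The second term is at most $\bar S/2$. The first is a martingale with second moment at most $\bar S$, so it exceeds $2\sqrt{\bar S}$ with probability at most $1/4$. Accuracy therefore implies
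$$\tfrac12\le\tfrac14+\exp\big(\bar S/2+2\sqrt{\bar S}-dD\big),$$
which is the claim.

**Part (b).** Put $r_1=Re^{-D}/2$, and use the threshold $G=\mu r_1$ throughout. In a *query of cost $s$* at $x$, every node uses the point $x$ and $\sigma_i^{-2}=sB_i/S$. Combining the releases with weights $\omega_i/(G\gamma_i)$ gives
$$o=V(x)+s^{-1/2}\xi,\qquad\xi\sim N(0,I_d).$$
Here $\|V\|\le\Gamma$, and $\langle V(x),x-x^*\rangle\ge\|x-x^*\|$ whenever $\|x-x^*\|\ge r_1$. Queries of total cost at most $S$ satisfy (2).

*Phase 1: Finding a short list.* Let $\Theta$ be a $\delta r_1/(2\Gamma)$-net of the initial ball with $\ln|\Theta|\le dD+d\ln(9\Gamma/\delta)$. Give each $\theta\in\Theta$ the weight $W(\theta)=1/|\Theta|$. Put $s=\delta/\Gamma^2$ and $L_\beta=\ln(4/\beta)$. Let $S_1$ be the smallest multiple of $s$ with
$$(\tfrac12-4\delta)S_1>\ln|\Theta|+L_\beta/\delta.\tag{20}$$

Repeat the following $S_1/s$ times. Choose $x$ minimizing $\sum_\theta W(\theta)\|x-\theta\|$. Optimality provides vectors $e_\theta$ of norm at most one with $\sum_\theta W(\theta)e_\theta=0$, where $e_\theta=(x-\theta)/\|x-\theta\|$ for $\theta\ne x$. Query $x$ at cost $s$, and multiply each $W(\theta)$ by $\exp(s\langle e_\theta,o\rangle-s/2)$.

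The conditional mean of this multiplier is at most $e^{s\langle e_\theta,V\rangle}$. By Hoeffding's lemma, the expected total weight grows by a factor of at most $e^{s^2\Gamma^2/2}\le e^{\delta s}$ per query. Hence, with probability at least $1-\beta/4$, the final total weight is at most $e^{\delta S_1+L_\beta}$.

Let $\theta^*$ be a net point nearest to $x^*$. Call a query *near* if $\|x-x^*\|<r_1$. At any other query, $e_{\theta^*}$ is within $\delta/\Gamma$ of $(x-x^*)/\|x-x^*\|$, so $\langle e_{\theta^*},V\rangle\ge1-\delta$. At a near query, this inner product is at least $-\Gamma$. With probability at least $1-\beta/4$, the total noise contribution to $\ln W(\theta^*)$ is at least
$$-\sqrt{2S_1L_\beta}\ge-\delta S_1-L_\beta/(2\delta).$$

Suppose that both events hold and that at most a fraction $\delta/(2\Gamma)$ of the queries are near. Then
$$(\tfrac12-3\delta)S_1-\frac{L_\beta}{2\delta}-\ln|\Theta|\le\ln W(\theta^*)\le\delta S_1+L_\beta,$$
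contradicting (20). So, with probability at least $1-\beta/2$, more than that fraction are near.

Call a query point *popular* if at least a fraction $\delta/(2\Gamma)$ of the queries lie within $2r_1$ of it. Choose a maximal set of popular points at mutual distances greater than $4r_1$. It has at most $2\Gamma/\delta$ elements. On the above event, every near query is popular, so some chosen point is within $5r_1$ of $x^*$.

*Phase 2: Verification.* From each chosen point, run $\lceil256\Gamma^2\rceil$ steps $x\leftarrow x-\alpha o$, where $\alpha=r_1/(8\Gamma^2)$. The number of these queries is bounded in terms of $\epsilon$ and $\Gamma$. A total cost $C(d+\ln(1/\beta))$ therefore ensures, with probability at least $1-\beta/2$, that all their noise terms have norm at most $1/2$.

On this event, a step from distance $r\ge r_1$ ends at squared distance at most
$$r^2-\alpha r+4\alpha^2\Gamma^2\le(r-\alpha/4)^2.$$
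A step from distance less than $r_1$ ends within $2r_1$. Thus each run either ends within $2r_1$ of $x^*$ or reduces its distance by at least $8r_1$.

The run that starts within $5r_1$ is of the first kind, and its endpoints are at most $7r_1$ apart. Return the final point of any run whose endpoints are at most $7r_1$ apart, or $x^0$ if there is none. Such a run is of the first kind, so the error is at most $2r_1=Re^{-D}$.

Finally, $(\frac12-4\delta)^{-1}\le2+\epsilon$, so the total cost is as stated. ∎

## Appendix D: Proof of Lemma 1

At $u=u_*$, inequality (7) is an equality with $\delta=0$. So is (6), because
$$\sqrt d\,A(u_*)+\sqrt{2\ell}\,\Sigma(u_*)=\sqrt d\,\frac{u_*+(\sinh u_*-u_*)}{\sinh(u_*/2)}=2\sqrt d\cosh\frac{u_*}2=\sqrt{2\Psi}.$$

Choose $u_->0$ so small that $A(u_-)\ge2(1-\delta)\cosh(u_-/2)$ and $1+\cosh u_-\le2(1+\delta)$. Choose $u_+>u_-$ so large that $\Sigma(u_+)\ge(1-\delta)\sqrt{1+\delta}$ and
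$$\frac{1+\cosh u}{\sinh u-u}\le1+\delta\quad\text{for all }u\ge u_+.$$
Let $I=[u_-,u_+]$, and let $u$ be the point of $I$ nearest to $u_*$.

If $u_*<u_-$, the first term of (6) suffices. The maximum in (7) is then $d$, and $2d\le\Psi$.

If $u_*>u_+$, then $\ell\le\Psi\le(1+\delta)\ell$, so the second term of (6) suffices. The maximum in (7) is then its second entry, and the left side is at most $(1+\delta)\ell$. ∎

## Appendix E: Proofs of Corollaries 1 and 2

**Corollary 1.** Take $\bar\gamma_i=1$. Suppose that $\|x-x^*\|\ge\max\{2G,Re^{-D}/D\}$. Then every sample satisfies $\|b-x^*\|\le\|x-x^*\|/D$. For $D\ge2$ it follows that $\|x-b\|\ge G$, and that the angle between $x-b$ and $x-x^*$ has sine at most $1/D$.

Assumption 2 therefore holds with $\mu=1/2$, $r_0=Re^{-D}/D$, and $\gamma_i=\sqrt{1-D^{-2}}$. Both $S$ and $\bar S$ equal $(1+o(1))\frac12\sum_iN_i^2\rho_i$. Apply Theorems 1–3. ∎

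**Corollary 2.** For a unit vector $e$, let $m_i(e)=N_i^{-1}\sum_{a\in\mathcal D_i}|\langle a,e\rangle|$. Its mean is $(1+o(1))\sqrt{2/(\pi d)}$. The symmetrization and contraction inequalities [21] give
$$\mathbb E\sup_e|m_i(e)-\mathbb E\,m_i(e)|\le4\,\mathbb E\Big\|\frac1{N_i}\sum_a\pm a\Big\|\le\frac4{\sqrt{N_i}}=o(d^{-1/2}),$$
where the signs are independent and uniform.

Each summand of $v_i$ is its feature $a$ times a scalar in $[-1,1]$, so $\|v_i\|\le\sup_em_i(e)$. Now let $e=(x-x^*)/\|x-x^*\|$ and suppose that $G\le\mu\|x-x^*\|$. Then
$$\langle v_i(x,G),e\rangle\ge\frac1{N_i}\sum_a\frac{\langle a,e\rangle^2}{\max\{\mu,|\langle a,e\rangle|\}}\ge m_i(e)-\mu.$$

Take $\mu=1/d$ and $r_0=0$. With probability tending to one, Assumptions 1 and 2 hold for every $x^*$, with deterministic constants $\bar\gamma_i,\gamma_i=(1+o(1))\sqrt{2/(\pi d)}$. Both $S$ and $\bar S$ then equal $(1+o(1))\sum_iN_i^2\rho_i/(\pi d)$. Theorems 1 and 2 give the first claim. If $\ell=o(d)$, then $\Psi\sim2d$, and Theorem 3(a) gives the second. ∎
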